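# Exact Multiscale Closed Testing for Watermark Proportions in LLM-Generated Text

Claude

*Autonomous unpublished manuscript*

## Abstract

A reviewer of a partly watermarked document needs lower confidence bounds on the number of watermarked tokens that hold for all selections at once. He, Zhao, Sun and Xia obtained such bounds by closing one document-wide sign scan, and represented the closure exactly by a reference family built in quadratic time. We extend their theorem to any hierarchy of passages, each with its own test. For arbitrary monotone tests, a peeling algorithm returns the best bound implied by all passage-level closures. For threshold scans, this bound has an exact reference-family representation. For the sign and Berk–Jones scans, the family is built in $O(nh\log n)$ time for $n$ tokens and a hierarchy of height $h$. If passages may be arbitrary intervals, the problem is NP-hard. The extension changes what can be certified. Under bounded sign odds, the document-wide scan gives a positive bound to only $O(\log n)$ disjoint sets, whatever its weights. A dyadic hierarchy recovers the signal count of every interval with an error that is minimax optimal over a class containing Gumbel–max laws.

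*Keywords:* Closed testing; laminar families; minimax rates; reference families; text watermarking.

## 1 Introduction

A text watermark lets the holder of a secret key attach a statistic to each token of a document. When human and generated writing are mixed, a reader may ask how many tokens of a chosen excerpt carry the watermark. The excerpt is often chosen after the statistics have been seen, so the answer must be valid for all excerpts simultaneously.

He et al. (2026) address this problem by structure-adaptive closed testing (SACT). They weight the token statistics, rank the whole document by weighted magnitude, and scan the ordered signs. Their Theorem 1 gives simultaneous coverage under a conditional null model. Their Theorem 2 shows that a nested reference family reproduces the closure exactly, so that $M$ queries cost $O(n^2+Mn)$ after calibration. We address two obstacles that remain.

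First, a single ranking charges each excerpt for negative signs elsewhere in the document. We show that no choice of weights removes this cost when signals are spread over many passages.

Second, the natural remedy is to test within sections, paragraphs and sentences as well. The combined local test is then no longer symmetric, and its reference sets overlap without being nested. Existing exact shortcuts do not cover this case.

### 1.1 Contributions

1. *An exact closure for every hierarchy of passages.* Our main result, Theorem 2, combines arbitrary monotone closed-testing procedures on nested or disjoint passages without loss. It gives a reference-family formula for all threshold scans. With one passage, it recovers Theorem 2 of He et al., reduces preprocessing from $O(n^2)$ to $O(n\log n)$, and answers a query $R$ in $O(\min\{n,|R|\log(2|R|)\})$ time.

2. *A converse.* Theorem 3 shows that, among passage families containing the whole document, the formula always holds only for hierarchies. For interval passages, exact computation is NP-hard.

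3. *Optimal tightness.* Theorem 4 bounds the gap between true and certified counts over all intervals and score thresholds, and gives a matching minimax lower bound. Together with Theorem 5, it shows that in a simple Gumbel–max model the length at which every window can be certified falls from $\Omega(n/\log n)$ for SACT to $O(\log n)$.

4. *Coverage under weaker assumptions.* Theorem 1 needs only one-sided null conditions. Proposition 1 derives them from the watermark mechanism under key-blind editing, including for SynthID-Text when contexts are not reused.

### 1.2 Related work

**Watermark proportions and localization.** Li et al. (2025) estimate the document-level proportion from pivots. CountScan (Chen, 2026) gives simultaneous interval counts at a logarithmic multiplicity cost. With a fixed evidence function, its certified fraction converges to the root of a trimmed integral rather than to the true fraction. Chen also proves that Gumbel–max nulls remain conservative under key-blind editing, and we use his argument for that part of Proposition 1. His impossibility results for adversarial writers show that a tightness theorem needs a model such as the one in Section 4.4.

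**Shortcuts for closed testing.** The bounds of Goeman and Solari (2011) can be computed in polynomial time for symmetric monotone tests; see also Dobriban (2020). Exact nested representations are known for Simes-like tests (Goeman et al., 2019; Périer et al., 2026) and for sign tests (Li et al., 2024; He et al., 2026). Lemma A.2 unifies these single-passage arguments. Deleting the largest evidence after a rejection is the basic step of SeqE-Guard (Fischer and Ramdas, 2024), which is exact for products of sequential e-values along one path.

**Combining bounds from several sets.** Blanchard et al. (2020) define the optimal bound implied by a reference family and show that it is NP-hard to compute in general. Clerico et al. (2026) study it as a logical closure. Xu et al. (2024) combine closed-testing procedures on several sets by repeated interpolation. Interpolation is exact for forests (Durand et al., 2020), for which Durand (2025) gives a one-pass algorithm. Tran et al. (2026) extend exactness to totally unimodular families and show that it can fail otherwise. Our reference families need not be totally unimodular. They are totally balanced, so the formula in Theorem 2(ii) is a relative of the min–max theorem of Hoffman et al. (1985). Theorem 2(i) also covers tests that are not described by threshold counts.

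Section 2 defines the bounds and Section 3 describes the tests and the algorithm. Section 4 states the results and Section 5 lists open questions. Proofs are in Appendix A.

## 2 Passage-Level Inference: Question and Framework

### 2.1 The inferential target

Let $[n]$, $n\ge2$, index the eligible token positions. Position $j$ has a pivot $Y_j$, with large values indicating a watermark, and $F_0$ is the reference null law. Let $\mathcal N$ be the set of positions without a signal, and put $d(R)=|R\setminus\mathcal N|$. For $0<\alpha<1/2$, a bound $d_\alpha$ has *simultaneous coverage* if

$$\Pr\{d_\alpha(R)\le d(R)\text{ for all }R\subseteq[n]\}\ge1-\alpha .\tag{1}$$

Division by $|R|$ gives a bound on the watermark proportion.

Tests use scores $X_j$, such as the SACT scores $q_jZ_j$, where $Z_j=\Phi^{-1}\{F_0(Y_j)\}$ and the weights $q_j>0$ depend on $|Z_1|,\dots,|Z_n|$. We take the scores to be nonzero with distinct magnitudes. For the scans below, this is arranged by passing to signed ranks, breaking ties by position and treating zero as negative.

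### 2.2 Closed testing over a family of passages

Let $\mathcal T$ be a family of nonempty subsets of $[n]$, called *passages*. It is *laminar* if any two passages are nested or disjoint. Its *height* $h$ is the largest number of passages containing one position.

Each passage $J$ has local tests $\phi^J_I\in\{0,1\}$, $I\subseteq J$, where $1$ means rejection and $\phi^J_\varnothing=0$. We call them *monotone* if a nonrejected set stays nonrejected when one member is replaced by a lower-scoring position of $J$ outside the set. Every symmetric, coordinatewise monotone test has this property. Closed testing within $J$ gives

$$d_J(A)=\min\{|A\setminus I|:I\subseteq J,\ \phi_I^J=0\},\qquad A\subseteq J .$$

The joint local test and its closed-testing bound are

$$\phi_I=\mathbf 1\{d_J(I\cap J)>0\text{ for some }J\in\mathcal T\},\qquad d^{\rm CT}_\alpha(R)=\min_{I:\,\phi_I=0}|R\setminus I|.\tag{2}$$

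We have $\phi_I=0$ exactly when taking $\mathcal N=I$ contradicts none of the statements $d(A)\ge d_J(A)$. Thus $d^{\rm CT}_\alpha$ is the best bound that follows from the passage-level analyses. In particular, for disjoint passages $J_1,\dots,J_k$,

$$d^{\rm CT}_\alpha(R)\ge\sum_{i=1}^k d_{J_i}(R\cap J_i).\tag{3}$$

For $\mathcal T=\{[n]\}$, it is the ordinary closed-testing bound.

## 3 Constructing the Bounds

### 3.1 Threshold scans

For $j\in J$ with $X_j>0$ and $I\subseteq J$, define

$$S_{J,j}=\{i\in J:X_i\ge X_j\},\qquad Q_{I,j}=|\{i\in I:X_i<-X_j\}|.$$

The tests on $J$ form a *threshold scan* if

$$\phi^J_I=0\iff |I\cap S_{J,j}|\le b_{J,j}(|I|,Q_{I,j})\ \text{ for all such }j,\tag{4}$$

where the boundaries $b_{J,j}$ take nonnegative integer values and are nondecreasing in both arguments. They may depend on the data. A threshold scan is monotone, since replacing a member by a lower one cannot raise the left side of (4) or lower the right side. We call the scan *trimmable* if a nonrejected set stays nonrejected after its largest score is deleted, whenever that score is positive.

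**Sign scan.** Let $\varepsilon_1,\dots,\varepsilon_r$ be the signs in $I$, ordered by decreasing magnitude, and put

$$T_I=\max_{1\le k\le r}\frac{\varepsilon_1+\dots+\varepsilon_k}{\sqrt k},\qquad T_\varnothing=-\infty .$$

Let $T^0_r$ be the same statistic for $r$ independent fair signs. For a level $0<\alpha_J<1/2$, set $\kappa_0=0$ and $\kappa_r=\max\{c:\Pr(T_r^0\ge c)>\alpha_J\}$. Reject when $T_I>\kappa_r$. For $\mathcal T=\{[n]\}$ and $\alpha_{[n]}=\alpha$, this is the exactly calibrated SACT-2 test.

**Pivot scan.** Let $X_j$ be the rank of $Y_j$, and let $p_j$ be the $F_0$-probability of $[Y_j,\infty)$. Put

$$K(v,r,p)=\sup_{\lambda\ge0}\{\lambda v-r\log(1-p+pe^\lambda)\},\qquad u=\log(nh/\alpha).$$

For $rp\le v\le r$, $K$ equals $r\,\mathrm{kl}(v/r,p)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Reject a set with ordered $p$-values $p_{(1)}\le\dots\le p_{(r)}$ when $\max_vK(v,r,p_{(v)})>u$. This is the test of Berk and Jones (1979) with an explicit cutoff.

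**Lemma 1.** *The sign scan and the pivot scan are trimmable threshold scans.*

Suppose the boundaries do not depend on $|I|$. If $\phi_A=0$, then the union of $A$ with all negative positions satisfies (4) in every passage. In this case, (2) is also the closure of the tests $\max_J\phi^J_{I\cap J}$. For size-dependent boundaries on several passages, we make no claim about that second closure.

### 3.2 Computing the bounds

**Algorithm 1 (Peeling).**

1. Given $R$, set $B\leftarrow R$.
2. Visit the passages, each after those it contains. At $J$, delete from $B$ the $d_J(B\cap J)$ highest-scoring positions of $B\cap J$.
3. Return $|R|-|B|$.

Peeling can exceed repeated interpolation. Take scores $(2,3,5)$. Let the passage $\{1,2\}$ reject sums above $4$, and let $\{1,2,3\}$ reject sums above $5$. Every pair is then certified to contain a signal. Repeated interpolation certifies only one signal in total (Tran et al., 2026, Example 3.1), whereas peeling certifies two.

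## 4 Theoretical Results

### 4.1 Null model and simultaneous validity

Let $\mathcal G$ be a $\sigma$-field that determines $n$, $\mathcal N$, $\mathcal T$ and the levels. We use one of two conditions.

- **(S)** $\mathcal G$ determines the score magnitudes. Given $\mathcal G$, the null signs are independent, and each is positive with probability at most $1/2$.
- **(P)** Given $\mathcal G$, every bounded nondecreasing function of the null pivots has expectation at most its value under independent sampling from $F_0$.

The null model of He et al. gives these conditions with equality.

**Theorem 1 (Simultaneous validity).** *The bound $d^{\rm CT}_\alpha$ satisfies (1) under (S) for sign scans with $\sum_J\alpha_J\le\alpha$, and under (P) for pivot scans.*

These conditions follow from the mechanism in the *key-blind model* of Chen (2026). Each seeding context has an independent table of watermark variables. Generation has finitely many steps. The context and next-token distribution at each step are functions of earlier outputs and of randomness $\omega$ independent of the tables. So are the final document, its passages and their levels. Only the first occurrence of each context–token pair is eligible. A position is null if no watermarked step produced its pair, so a pair retyped by coincidence counts as a signal.

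**Proposition 1 (Key-blind editing).** *In this model:*

*(i) Gumbel–max sampling satisfies (P), and satisfies (S) for the SACT scores.*

*(ii) The binary tournament of SynthID-Text (Dathathri et al., 2024), with the bit sum as pivot, satisfies (P) if each context is used in at most one watermarked step.*

### 4.2 An exact reference-family representation

Write $A^{[r]}$ for the $r$ lowest-scoring positions of $A$. For a threshold scan on $J$, let $H_J$ be the number of negative scores in $J$, and set

$$\widehat m_J=\max\{r:\phi^J_{J^{[r]}}=0\},\qquad \zeta_{J,j}=\min\{\widehat m_J-H_J,\ b_{J,j}(\widehat m_J,Q_{J,j})\}.$$

The pairs $(S_{J,j},\zeta_{J,j})$ form the reference family, with $\zeta_{J,j}$ bounding the number of nulls in $S_{J,j}$. Define

$$d^{\rm RF}_\alpha(R)=\max_{\mathcal C}\Big\{\Big|R\cap\bigcup_{(J,j)\in\mathcal C}S_{J,j}\Big|-\sum_{(J,j)\in\mathcal C}\zeta_{J,j}\Big\},\tag{5}$$

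where $\mathcal C$ ranges over all collections of indices, including the empty one.

**Theorem 2 (Exact closure over a hierarchy).** *Let $\mathcal T$ be laminar with height $h$, stored as a forest. The following hold for every score vector and every $R\subseteq[n]$.*

*(i) If the tests in every passage are monotone, Algorithm 1 returns $d^{\rm CT}_\alpha(R)$.*

*(ii) If they are threshold scans, then $d^{\rm RF}_\alpha(R)=d^{\rm CT}_\alpha(R)$.*

*(iii) Suppose also that the scans are trimmable and that, given the counts, each inequality in (4) can be checked in constant time. Then the reference family can be built in $O(nh\log n)$ time, and a nonempty query takes $O(h|R|+\min\{n,|R|\log(2|R|)\})$ time.*

By Lemma 1, all three parts apply to both scans. As in He et al., we count arithmetic operations and exclude the calibration of $\kappa_r$. The pivot scan needs no calibration.

For $\mathcal T=\{[n]\}$ the reference sets are nested, so at most one is needed in (5). The sign scan then gives the representation of He et al. By (3), adding passages to a root of level $\alpha_0$ never gives a smaller bound than SACT-2 at level $\alpha_0$.

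In general, the reference family is not totally unimodular. With $X_j=j$ and passages $\{1,4\}\subset\{1,2,4\}\subset[4]$, it contains $\{1,4\}$, $\{2,4\}$, $\{3,4\}$ and $[4]$, whose incidence matrix has determinant $\pm2$.

### 4.3 The role of laminarity

**Theorem 3 (Overlapping passages).**

*(i) If $[n]\in\mathcal T$ and $\mathcal T$ is not laminar, there are scores, threshold scans and a set $R$ with $d^{\rm RF}_\alpha(R)<d^{\rm CT}_\alpha(R)$.*

*(ii) Fix $\alpha$. Computing $d^{\rm CT}_\alpha([n])$ is NP-hard when the passages are intervals and passage $J$ rejects if $T_I>\sqrt{z_J}$, for given integers $z_J$. This holds even if the levels of these tests sum to at most $\alpha$.*

### 4.4 Tightness of the bounds

Restricting to laminar families costs nothing in rate. The *dyadic family* consists of the nonempty sets $\{(a-1)2^k+1,\dots,a2^k\}\cap[n]$. Its height is $h=\lceil\log_2n\rceil+1$, so preprocessing takes $O(n\log^2n)$ time and a query takes $O(|R|\log n)$ time.

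For $\theta>0$, let $\mathcal P_\theta$ be the following class of laws. The set $\mathcal N$ is fixed but arbitrary. The null pivots are independent and uniform on $[0,1]$. Each signal pivot satisfies

$$\Pr(Y_j\le y\mid\text{earlier signal pivots})\le y^{1+\theta},\qquad 0\le y\le1 .$$

A Gumbel–max pivot with next-token probabilities $(P_w)$ has distribution function $\sum_wP_wy^{1/P_w}$. It meets this bound if $\max_wP_w\le1/(1+\theta)$. Put $\gamma=\theta/(2\theta+1)$.

**Theorem 4 (Minimax tightness).**

*(i) Use pivot scans on the dyadic family. Under any law in $\mathcal P_\theta$, with probability at least $1-8\alpha/h$,*

$$d(R)-d^{\rm CT}_\alpha(R)\le55\,|W|^{1-\gamma}u^{\gamma}$$

*for all sets $R=\{j\in W:Y_j\ge t\}$, where $W$ is an interval and $t\in[0,1]$.*

*(ii) Fix $\theta,\epsilon>0$, and let $L/\log n\to\infty$ with $L\le n^{1-\epsilon}$. There is $c>0$ such that the following holds for any pivot-based bound $d_\alpha$ satisfying (1) on $\mathcal P_\theta$. Under some law in $\mathcal P_\theta$, with probability at least $1-\alpha-o(1)$, some interval $W$ of length $L$ has*

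$$d(W)-d_\alpha(W)\ge c\,L^{1-\gamma}(\log n)^\gamma .$$

The procedure in (i) uses neither $\theta$ nor the interval length. The lower bound concerns the whole class $\mathcal P_\theta$; we do not claim it for Gumbel–max laws alone. A document-wide sign scan cannot satisfy (i).

**Theorem 5 (Limit of a single scan).** *Suppose that, given a $\sigma$-field determining the score magnitudes, all signs are independent and each is negative with probability at least $\eta>0$. Let $0<\beta\le1/2$. With probability at least $1-\beta$, every family of disjoint sets has at most*

$$6\eta^{-1}\log(1/\beta)\log_2(2n)$$

*members with a positive SACT-2 bound.*

For example, let the positions be independent, each carrying a signal with probability $1/2$. Let signal pivots have distribution function $y^2$, as for Gumbel–max sampling between two equally likely tokens. The pivot density is $1/2+y$, so Theorem 5 applies with $\eta=1/4$ to all magnitude-based weights. SACT-2 can therefore certify a signal in every window of length $L$ only if $L=\Omega(n/\log n)$. By Theorem 4(i) and Hoeffding's inequality, the dyadic bound does so with high probability for $L\ge C\log n$, with $C$ a constant. When $L/\log n\to\infty$, it certifies a fraction $1-o(1)$ of the signals in every such window.

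## 5 Conclusion

The exact representation of He et al. extends from one sign scan to any hierarchy of threshold scans, and peeling extends exact computation to all monotone tests. On a dyadic hierarchy, the resulting bounds take near-linear time and attain the optimal error rate.

Our results are theoretical, and we report no experiments. Three questions remain open. One is the complexity of closing $\max_J\phi^J_{I\cap J}$ with size-dependent boundaries. Another is whether Proposition 1(ii) survives the reuse of contexts. The last is the optimal rate within the Gumbel–max family itself.

## References

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* 47, 47–59.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48, 1281–1303.

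Chen, G. (2026). Detecting is not counting: CountScan and the limits of certifying watermark matches. arXiv:2611.07888.

Clerico, E., Ota, H. and Imaizumi, M. (2026). Local simultaneous true-discovery bounds. arXiv:2612.07282.

Dathathri, S. et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* 634, 818–823.

Dobriban, E. (2020). Fast closed testing for exchangeable local tests. *Biometrika* 107, 761–768.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Durand, G. (2025). Fast confidence bounds for the false discovery proportion over a path of hypotheses. arXiv:2502.03849.

Durand, G., Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc false positive control for structured hypotheses. *Scand. J. Statist.* 47, 1114–1148.

Fischer, L. and Ramdas, A. (2024). Admissible online closed testing must employ e-values. arXiv:2407.15733.

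Goeman, J. J., Meijer, R. J., Krebs, T. J. P. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. *Biometrika* 106, 841–856.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26, 584–597.

He, J., Zhao, Z., Sun, W. and Xia, X. (2026). Simultaneous inference for watermark proportions in LLM-generated text. arXiv:2611.32674.

Hoffman, A. J., Kolen, A. W. J. and Sakarovitch, M. (1985). Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods* 6, 721–730.

Li, J., Maathuis, M. H. and Goeman, J. J. (2024). Simultaneous false discovery proportion bounds via knockoffs and closed testing. *J. R. Stat. Soc. B* 86, 966–986.

Li, X. et al. (2025). Optimal estimation of watermark proportions in hybrid AI–human texts. arXiv:2506.22343.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* 34, 373–393.

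Périer, R., Blanchard, G., Döhler, S., Durand, G. and Roquain, E. (2026). Confidence envelopes for the false discoveries with heterogeneous data. arXiv:2604.11812.

Tran, N., Leung, D. and Hemerik, J. (2026). Interpolation and coherence in multiple testing. arXiv:2610.18205.

Xu, N., Solari, A. and Goeman, J. J. (2024). Combining partial true discovery guarantee procedures. *Biom. J.* 66, e202300075.

---

# Supplementary Material

## A Proofs

We treat the two scans first, then the representation, its converse and the tightness results.

### A.1 The scans and their validity

**Proof of Lemma 1.**

*Step 1: The sign scan is a threshold scan.* Since $T^0_{r+1}\ge T^0_r$ and $\alpha_J<1/2$, we have $0\le\kappa_r\le\kappa_{r+1}$. A positive maximum in $T_I$ is attained at a positive sign. Hence $I$ is nonrejected exactly when $v-q\le\kappa_{|I|}\sqrt{v+q}$ for all pairs $(v,q)=(|I\cap S_{J,j}|,Q_{I,j})$. The ratio $(v-q)/\sqrt{v+q}$, taken as zero at the origin, increases in $v$ and decreases in $q$. The largest admissible $v$ is therefore a boundary as in (4).

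*Step 2: The sign scan is trimmable.* Let $I$ be nonrejected, of size $r$, and delete its largest positive score to obtain $I'$. If $T_{I'}\le0$, there is nothing to prove. Otherwise, the maximizing prefix of $I'$ contains a positive sign, and so extends past the deleted one. Thus $T_{I'}=(s-1)/\sqrt{k-1}$, where $2\le s\le k\le r$ and $s$ is the $k$th partial sum in $I$.

Put $c=s/\sqrt k$, so that $c\le\kappa_r$ and $c\le\sqrt k$. The derivative of $\psi(x)=(c\sqrt x-1)/\sqrt{x-1}$ has the sign of $1-c/\sqrt x$. Hence $\psi$ increases on $[k,\infty)$ to the limit $c$, and

$$T_{I'}=\psi(k)\le\psi(r)\le c .$$

Suppose $T^0_r\ge c$. If the crossing occurs before time $r$, then $T^0_{r-1}\ge c$. If it occurs at time $r$, then $T^0_{r-1}\ge\psi(r)$. Therefore $\Pr(T^0_{r-1}\ge\psi(k))\ge\Pr(T^0_r\ge c)>\alpha_J$, which gives $T_{I'}\le\kappa_{r-1}$.

*Step 3: The pivot scan.* The function $K$ is nondecreasing in $v$, nonincreasing in $r$ and $p$, and zero at $v=0$. Set $b_{J,j}(r,q)=\max\{v\le r:K(v,r,p_j)\le u\}$. The inequalities (4) for $j\in I$ are those defining the test. For $j\notin I$, the inequality is either trivial or implied by the one for the lowest member of $I\cap S_{J,j}$. Finally, $\log(1-p+pe^\lambda)\le\lambda$ gives $K(v-1,r-1,p)\le K(v,r,p)$, which proves trimmability. ∎

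**Proof of Theorem 1.** If $\phi^J_{\mathcal N\cap J}=0$ for all $J$, then $\phi_{\mathcal N}=0$, so $d^{\rm CT}_\alpha(R)\le|R\setminus\mathcal N|$ for all $R$. We bound the probability of the complementary event, given $\mathcal G$.

Under (S), the ordering is fixed and $T_{\mathcal N\cap J}$ is nondecreasing in the signs. Coupling with fair signs bounds the rejection probability in $J$ by $\alpha_J$.

Under (P), rejection is an increasing event in the null pivots, so we may take them independent with law $F_0$. Chernoff's bound gives $\Pr(p_{(v)}\le p)\le e^{-K(v,r,p)}$ for each $p$, and hence $\Pr\{K(v,r,p_{(v)})>u\}\le e^{-u}$. The total is at most $\sum_J|J|e^{-u}\le nhe^{-u}=\alpha$. ∎

**Proof of Proposition 1.** Condition on $\omega$ and all outputs. This fixes the document, $\mathcal N$, and every context and next-token distribution.

(i) Let $U_{c,w}$ be the independent uniform table entries. A step with context $c$ and distribution $P$ outputs $w$ exactly when $U_{c,w'}\le U_{c,w}^{P_{w'}/P_w}$ for all $w'\ne w$, up to an event of probability zero. Condition also on the entries of all output pairs. The remaining entries are constrained only by individual upper bounds. The null pivots are therefore independent and uniform on intervals $[0,\tau_j]\subseteq[0,1]$, which gives (P). Their densities are nonincreasing. After further conditioning on $|Z_j|=a_j$, they remain independent, and $\Phi(a_j)$ is no more likely than $\Phi(-a_j)$. This gives (S).

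(ii) A table consists of independent fair bits $g_\ell(w)$, $1\le\ell\le D$. The output is drawn from $p^{(D)}$ with fresh randomness, where $p^{(0)}=P$ and

$$p_w^{(\ell)}=p_w^{(\ell-1)}\Big\{1+g_\ell(w)-\sum_{w'}p_{w'}^{(\ell-1)}g_\ell(w')\Big\}.$$

This is a martingale in the filtration $\mathcal F_\ell$ of the layers. The likelihood of the outputs has one factor for each used table, so the tables remain conditionally independent. An unused table keeps its law. A table with output $w$ acquires the density $p_w^{(D)}/P_w$.

Let $f$ be a nondecreasing function of the bits of tokens other than $w$, and let $f_\ell=\mathbb E(f\mid\mathcal F_\ell)$ under fair bits. Given $\mathcal F_{\ell-1}$, the variable $f_\ell$ is nondecreasing in $(g_\ell(w'))_{w'\ne w}$ and does not involve $g_\ell(w)$. The variable $p_w^{(\ell)}$ is nonincreasing in the same bits. By Harris's inequality, a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Thus

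$$\mathbb E(f_\ell\,p_w^{(\ell)}\mid\mathcal F_{\ell-1})\le f_{\ell-1}\,p_w^{(\ell-1)} .$$

Iterating gives $\mathbb E(fp_w^{(D)}/P_w)\le\mathbb Ef$. Null pivots are bit sums of distinct pairs that were never output. Applying this inequality one table at a time proves (P). ∎

### A.2 Reference-family representation

Let $\mathcal K_J=\{A\subseteq J:d_J(A)=0\}$, the family of subsets of nonrejected sets in $J$. Then $\phi_I=0$ exactly when $I\cap J\in\mathcal K_J$ for every $J$.

**Lemma A.1 (Lowering scores).** *Let the tests on $J$ be monotone. Suppose $A'\in\mathcal K_J$, and $A\subseteq J$ has the same size, with ordered scores coordinatewise no larger. Then $A\in\mathcal K_J$. Moreover, if Algorithm 1 arrives at $J$ with $B\cap J=A_J$, then for $j\in A_J$,*

$$j\text{ survives this step}\iff\{i\in A_J:X_i\le X_j\}\in\mathcal K_J.\tag{A.1}$$

*Proof.* Let $A'\subseteq I$ with $\phi^J_I=0$, and replace $j\in A'$ by a lower position $i\in J\setminus A'$. If $i\in I$, the new set is still contained in $I$. Otherwise, it is contained in the nonrejected set $(I\setminus\{j\})\cup\{i\}$. Replacing the members of $A'$ by those of $A$ in increasing order proves the first claim.

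The largest subset of $A_J$ in $\mathcal K_J$ has size $k=|A_J|-d_J(A_J)$. By the first claim, $A_J^{[k]}$ is such a subset. Since $\mathcal K_J$ is closed under taking subsets, (A.1) follows. ∎

**Lemma A.2 (One passage).** *For a threshold scan and $A\subseteq J$, we have $A\in\mathcal K_J$ if and only if $|A\cap S_{J,j}|\le\zeta_{J,j}$ for all $j\in J$ with $X_j>0$.*

*Proof.* Write $H=H_J$ and $\widehat m=\widehat m_J$. The set $J^{[H]}$ of negative positions is nonrejected, so $\widehat m\ge H$.

Suppose $A\subseteq I$ with $\phi_I^J=0$. Adding negative positions preserves (4), so we may assume $I\supseteq J^{[H]}$. By monotonicity, $J^{[|I|]}$ is nonrejected, and so $|I|\le\widehat m$. Thus $|A\cap S_{J,j}|$ is at most both $\widehat m-H$ and $b_{J,j}(\widehat m,Q_{J,j})$.

Conversely, suppose the inequalities hold. The one for the lowest positive position, if there is any, gives $|A\cup J^{[H]}|\le\widehat m$. Choose $s\in\{H,\dots,\widehat m\}$ such that $I=A\cup J^{[s]}$ has size $\widehat m$. Then $Q_{I,j}=Q_{J,j}$ for every positive $j$. If $j\notin J^{[s]}$, then $I\cap S_{J,j}=A\cap S_{J,j}$. If $j\in J^{[s]}$, both $I$ and the nonrejected set $J^{[\widehat m]}$ contain $J\setminus S_{J,j}$, so they have equal counts in $S_{J,j}$. In both cases (4) holds, and $I$ is nonrejected. ∎

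**Proof of Theorem 2.** Let $A_J$ and $B_J$ be the values of $B\cap J$ just before and just after $J$ is visited. From now on, $B$ denotes the final set.

*Step 1: Peeling leaves a largest nonrejected subset.* By (A.1), $B\cap J\subseteq B_J\in\mathcal K_J$ for every $J$, so $\phi_B=0$. Fix any $I\subseteq R$ with $\phi_I=0$, and write $N_A(t)=|\{i\in A:X_i\le t\}|$. We show, by induction along the order of visits, that

$$N_{I\cap J}(t)\le N_{B_J}(t)\quad\text{for all }t.\tag{A.2}$$

The maximal passages $J'$ properly contained in $J$ are disjoint. The set $A_J$ is the disjoint union of their sets $B_{J'}$ and the positions of $R\cap J$ lying in none of them. Adding the induction hypotheses gives $N_{I\cap J}\le N_{A_J}$.

Let $k=|I\cap J|$. Then $|A_J|\ge k$, and the ordered scores of $A_J^{[k]}$ are no larger than those of $I\cap J$. Lemma A.1 gives $A_J^{[k]}\in\mathcal K_J$, and hence $|B_J|\ge k$. Since $B_J$ consists of the lowest positions of $A_J$,

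$$N_{B_J}=\min\{N_{A_J},|B_J|\}\ge N_{I\cap J},$$

which is (A.2).

Positions outside all passages are never deleted, so summing over maximal passages gives $|I|\le|B|$. The sets with $\phi_I=0$ are closed under taking subsets, so the minimum in (2) may be restricted to $I\subseteq R$. This proves (i).

*Step 2: Every collection gives a lower bound.* If $\phi_I=0$, Lemma A.2 shows that $I$ has at most $\sum_{\mathcal C}\zeta_{J,j}$ members in $\bigcup_{\mathcal C}S_{J,j}$. Hence $d^{\rm CT}_\alpha(R)\ge d^{\rm RF}_\alpha(R)$.

*Step 3: Some collection attains the bound.* We show by induction on $|\mathcal T|$ that, for every $R$, some $\mathcal C$ satisfies

$$|B|=\Big|R\setminus\bigcup_{\mathcal C}S_{J,j}\Big|+\sum_{\mathcal C}\zeta_{J,j}.\tag{A.3}$$

For $\mathcal T=\varnothing$, take $\mathcal C=\varnothing$. Otherwise, let $J$ be the last passage visited, and let $B'$ be the set of survivors before that visit. If $B'=B$, apply the induction hypothesis to $\mathcal T\setminus\{J\}$.

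If $B'\ne B$, let $i$ be the lowest position of $B'\setminus B$. By (A.1) and Lemma A.2, the set $B_J\cup\{i\}$ violates a constraint $(J,j)$ that $B_J$ satisfies. Put $S=S_{J,j}$. Then $i\in S$ and $|B\cap S|=\zeta_{J,j}$. The other positions of $B'\setminus B$ lie in $J$ and outrank $i$, so they also belong to $S$. Therefore

$$|B|=\zeta_{J,j}+|B'\setminus S| .$$

Run the algorithm for $\mathcal T\setminus\{J\}$ on the query $R\setminus S$. Each remaining passage is contained in $J$ or disjoint from it. Within such a passage, the members of $S$ outrank all other positions. By (A.1), their absence does not affect the fate of any other position, at any step. This run therefore ends with $B'\setminus S$. Apply the induction hypothesis to it and add $(J,j)$ to the resulting collection. This gives (A.3) and proves (ii).

*Step 4: Preprocessing.* Sort the scores once and distribute the positions to their passages, in $O(n\log n+nh)$ time. In each passage, merging the positive and negative lists gives all $Q_{J,j}$ in $O(|J|)$ time. By trimmability, the sizes $r\ge H_J$ for which $J^{[r]}$ is nonrejected form an interval starting at $H_J$. Bisection finds $\widehat m_J$ with $O(\log n)$ tests, each costing $O(|J|)$. Another bisection finds each $\zeta_{J,j}$. Since $\sum_J|J|\le nh$, the total is $O(nh\log n)$.

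*Step 5: Queries.* During preprocessing, also compute $\bar\zeta_{J,j}=\min\{\zeta_{J,i}:i\in J,\ 0<X_i\le X_j\}$. The reference sets in one passage are nested, so $A\in\mathcal K_J$ exactly when

$$\sigma_J(A)=\min\{\bar\zeta_{J,i}-|A\cap S_{J,i}|:i\in A,\ X_i>0\}\ge0,$$

where an empty minimum is $+\infty$. Adding a positive position $j$ that outranks all of $A$ changes $\sigma_J$ to $\min\{\sigma_J,\bar\zeta_{J,j}\}-1$.

Order $R$ by increasing score, either by sorting it or by scanning the stored order. Set $\sigma_J=+\infty$ for the passages that meet $R$. Negative positions always survive. Pass each positive position through the passages containing it, from smallest to largest, and apply the update at each. Delete the position, and stop passing it upward, as soon as an updated value is negative. By (A.1), this reproduces Algorithm 1, at a cost of $O(h)$ per position. This proves (iii). ∎

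### A.3 Overlapping passages

**Proof of Theorem 3(i).** Choose passages $J,J'$ and positions $i_1\in J\cap J'$, $i_2\in J\setminus J'$ and $i_3\in J'\setminus J$. Let all scores be positive, with $X_{i_1}<X_{i_2}<X_{i_3}$ the three largest. Impose the boundary $1$ on

$$S_{J,i_1}=\{i_1,i_2\},\qquad S_{J',i_1}=\{i_1,i_3\},\qquad S_{[n],i_2}=\{i_2,i_3\},$$

and the boundary $n$ elsewhere. For $R=\{i_1,i_2,i_3\}$, we have $d^{\rm CT}_\alpha(R)=2$.

No singleton is rejected, so every $\zeta$ is at least $1$. The value $2$ in (5) would thus require a single reference set that contains $R$ and has $\zeta=1$. No passage containing $R$ rejects $\{i_1,i_2\}$, so Lemma A.2 excludes this. ∎

**Proof of Theorem 3(ii).** We reduce from Clique.

*Step 1: Padding.* Take a graph on $w$ vertices and a target $k<w$. We may assume that $w$ is large and that there are at least $\binom k2$ edges. Add $w$ vertices adjacent to all others, and raise $k$ by $w$. The answer is unchanged. The new instance has $m$ edges, with $k\ge w$ and $m-\binom k2\ge w$.

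*Step 2: The document.* A *block* consists of $w+2$ consecutive positive positions. From left to right, place a run of negative positions, one block per edge, one spacer block, one block per vertex, and another negative run. Each run is as long as all the blocks together. Call the first position of each edge block and the last position of each vertex block *high*. High positions have the largest magnitudes, negative positions come next, and the rest have the smallest.

There are three kinds of passages.

- (a) Each block, with $z_J=w+1$.
- (b) For each edge $e$ and endpoint $v$, the interval from the last position of $e$ to the first position of $v$. If it contains $g\ge1$ complete blocks, then $z_J=g(w+1)+1$.
- (c) The left run together with the edge blocks, with $z_J=m-\binom k2$; and the vertex blocks together with the right run, with $z_J=k$.

There are $O(w^3)$ positions and $O(w^2)$ passages, and every $z_J\ge w$. By Hoeffding's inequality, each test has level at most $ne^{-w/2}$. For large $w$, the levels sum to at most $\alpha$.

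*Step 3: Equivalence.* The boundaries do not depend on set size. By the remark after Lemma 1, it suffices to consider sets $I$ that contain all negative positions and have $\phi^J_{I\cap J}=0$ for all $J$. For (a) and (b), this means $|I\cap J|\le z_J$. For (c), the negative run cancels all later positive signs, so it means that $I\cap J$ has at most $z_J$ high positions.

By (a), $I$ omits at least one position per block. Suppose it omits exactly one. By (c), at least $\binom k2$ edges omit their first position, and at most $k$ vertices keep their last. Those edges keep their last position. By (b), both of their endpoints omit the first position and hence keep the last. We obtain $\binom k2$ edges on at most $k$ vertices, which is a clique.

Conversely, given a $k$-clique, omit the first position in the blocks of its edges and vertices, and the last position in every other block. All constraints hold. Thus $d^{\rm CT}_\alpha([n])$ equals the number of blocks exactly when a $k$-clique exists. ∎

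### A.4 Tightness

Part (i) bounds the number of nulls by counting small pivots, as in Meinshausen and Rice (2006). Part (ii) perturbs one of many blocks, a standard device in multiscale testing (Dümbgen and Spokoiny, 2001).

**Proof of Theorem 4(i).** Fix a dyadic passage $J$ with $s$ positions, of which $m$ are null. Put $E=s^{1-\gamma}u^\gamma$ and $J_t=\{j\in J:Y_j\ge t\}$. We show that, with probability at least $1-4e^{-u}$,

$$d(J_t)-d_J(J_t)\le8E\quad\text{for all }t.\tag{A.4}$$

This is trivial if $s\le u$. Otherwise put $y=(u/s)^{1/(2\theta+1)}<1$, so that

$$sy^{1+\theta}=\sqrt{syu}=yE,\qquad u\le yE,\qquad\sqrt{su}\le E .$$

*Step 1: Concentration.* By Bernstein's inequality, a binomial variable with mean $\mu$ exceeds $\mu+\sqrt{2\mu u}+2u/3$ with probability at most $e^{-u}$. The number of null pivots below $y$ is $\mathrm{Bin}(m,y)$. The number of signal pivots below $y$ is stochastically at most $\mathrm{Bin}(s,y^{1+\theta})$. Hence, with probability at least $1-2e^{-u}$,

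$$|J\setminus J_y|\le my+(7/3+2\sqrt2)\,yE .$$

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality gives, with probability at least $1-2e^{-u}$,

$$|\mathcal N\cap J_t|\ge m(1-t)-\sqrt{su/2}\quad\text{for all }t .$$

We work on both events.

*Step 2: Nonrejected sets are small.* Let $I\subseteq J$ be nonrejected, of size $r\ge1$. Then $K(|I\cap J_t|,r,1-t)\le u$ for all $t$. Take $t=y$ and use $\mathrm{kl}(1-x,1-y)\ge(y-x)^2/(2y)$ for $x\le y$. This gives $ry\le|I\setminus J_y|+\sqrt{2ryu}$, so

$$r\le m+(7/3+3\sqrt2)E .$$

Pinsker's inequality now yields, for every $t$,

$$|I\cap J_t|\le r(1-t)+\sqrt{su/2}\le|\mathcal N\cap J_t|+(7/3+4\sqrt2)E .$$

Since $7/3+4\sqrt2<8$, maximizing over $I$ proves (A.4).

*Step 3: Arbitrary intervals.* There are fewer than $2n$ passages, so (A.4) holds for all of them with probability at least $1-8ne^{-u}=1-8\alpha/h$. An interval $W$ is a disjoint union of dyadic passages whose lengths are powers of two, with at most two of each length. By (3) and $\gamma<1/2$, the total gap is at most

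$$16\,|W|^{1-\gamma}u^\gamma\sum_{k\ge0}2^{-k/2}\le55\,|W|^{1-\gamma}u^\gamma .\qquad∎$$

**Proof of Theorem 4(ii).** Take $m=\lfloor n/L\rfloor$ disjoint intervals $W_1,\dots,W_m$ of length $L$. Put

$$\tau=\Big(\frac{2\log m}{\theta L}\Big)^{1/(2\theta+1)},\qquad\delta=\frac{\tau^\theta}2 .$$

Then $m\to\infty$, $\tau\to0$ and $L\delta^2=\log m/(2\theta\tau)$. In particular, $me^{-L\delta^2/8}\to0$.

*Step 1: Indistinguishable laws.* Under $\Pi_0$, positions are independent. Each is a signal with probability $1/2$, and signal pivots have distribution function $y^{1+\theta}$. The law $\Pi_k$ differs only on $W_k$. There the signal probability is $1/2-\delta$, and the signal distribution function is

$$\frac{(y^{1+\theta}-\tau^\theta y)_+}{1-\tau^\theta}\le y^{1+\theta}.$$

Given $\mathcal N$, all these laws belong to $\mathcal P_\theta$. Hence (1) holds under each of them.

The pivot density under $\Pi_0$ is $f_0(y)=\{1+(1+\theta)y^\theta\}/2$. The density $f_1$ on $W_k$ under $\Pi_k$ equals $f_0$ above $\tau$ and $(1+\tau^\theta)/2$ below $\tau$. Since $f_0\ge1/2$,

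$$\chi^2(f_1,f_0)\le\frac12\int_0^\tau\{(1+\theta)y^\theta-\tau^\theta\}^2\,dy=\frac{\theta^2\tau^{2\theta+1}}{2(2\theta+1)}\le\frac{\log m}{2L}.$$

The likelihood ratios of distinct blocks are independent under $\Pi_0$. The pivot law under $\bar\Pi=m^{-1}\sum_{k=1}^m\Pi_k$ therefore has chi-squared divergence

$$\frac{\{1+\chi^2(f_1,f_0)\}^L-1}{m}\le m^{-1/2}$$

from the pivot law under $\Pi_0$. Their total variation distance tends to zero.

*Step 2: Some bound must be low.* Let $\mathcal E$ be the event that $d_\alpha(W_k)>L(1-\delta)/2$ for all $k$. Coverage and Hoeffding's inequality give $\Pi_k(\mathcal E)\le\alpha+e^{-L\delta^2/2}$ for $k\ge1$. By Step 1, $\Pi_0(\mathcal E)\le\alpha+o(1)$.

Under $\Pi_0$, all blocks satisfy $d(W_k)\ge L(1/2-\delta/4)$, except with probability at most $me^{-L\delta^2/8}$. With probability at least $1-\alpha-o(1)$, some block thus has a gap of at least

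$$L\delta/4\ge c\,L^{1-\gamma}(\log n)^\gamma,$$

where $c$ depends only on $\theta$ and $\epsilon$. The same probability bound holds conditionally on some value of $\mathcal N$. ∎

**Proof of Theorem 5.** Let $S_k$ be the set of positive positions among the $k$ largest magnitudes. Put $P_k=|S_k|$ and $Q_k=k-P_k$. Since $(1-\eta)(1+\eta/2)+\eta/2\le1$, the process $(1+\eta/2)^{P_k}2^{-Q_k}$ is conditionally a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $1/\beta$ with probability at least $1-\beta$. On this event, $\log(1+\eta/2)\ge\eta/3$ gives

$$P_k\le\Lambda(1+Q_k)\quad\text{for all }k,\qquad\Lambda=3\eta^{-1}\log(1/\beta).$$

Suppose $R$ has a positive SACT-2 bound. The union of $R$ with all negative positions is then rejected, so one of its partial sums is positive. Hence $|R\cap S_k|\ge1+Q_k$ for some $k=k(R)$.

Given disjoint sets with positive bounds, group them by the integer $s$ for which $2^s\le1+Q_{k(R)}<2^{s+1}$. There are at most $\log_2(2n)$ groups. Let $k^*$ be the largest $k(R)$ in a group. Each set in the group has at least $2^s$ members in $S_{k^*}$, while $|S_{k^*}|\le\Lambda2^{s+1}$. Each group therefore has at most $2\Lambda$ sets. ∎
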